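# A short proof of global convergence for conic cutting surface algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitchell and Basescu proved that an analytic center cutting surface algorithm with selectively orthonormalized cuts has a complexity bound that involves no condition number. We give a short proof of this theorem that works entirely in the dual space. As in their work, the cuts are central and are defined by self-scaled cones, and the target set contains a ball lying inside an initial box or ball. The proof linearizes the barrier of each cut at the center of the unknown ball. It improves the dependence on the number of cuts per stage. It also applies to unmodified cuts, provided each cut has a strictly feasible point.

**Keywords:** Conic programming, cutting plane methods, analytic center, self-scaled barriers.

## 1 Introduction

Let $C\subseteq\mathbb R^m$ be a convex set containing a ball of radius $\varepsilon$. In the *convex feasibility problem* we seek a point of $C$ with the help of an oracle. Given a trial point $\bar y$, the oracle either confirms that $\bar y\in C$ or returns central conic cuts

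$$A_i^*(\bar y-y)\in K_i,\qquad i=1,\dots,p,$$

which hold for every $y\in C$. A cutting surface algorithm adds these cuts to its current relaxation and takes an approximate analytic center as the next trial point. The main examples are linear, semidefinite and second order cone cuts.

Linear cuts were analyzed by Nesterov [9] and by Goffin, Luo and Ye [4]; see [2] for an exposition. Oskoorouchi and Goffin treated semidefinite cuts [11] and second order cone cuts [12], and Basescu and Mitchell [1] treated general self-scaled cones. These three conic bounds depend on a condition number of the cuts. Mitchell and Basescu [8, Theorem 8] removed the dependence by weakening the cuts through selective Gram-Schmidt orthonormalization (SGSO). Their proof compares an upper bound on the dual potential, which uses SGSO, with a lower bound quoted from [1]. They left open whether the condition number can be removed for unmodified cuts.

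This paper proves their theorem directly. The new step is Lemma 2. It represents all the cuts of a stage by one vector of norm at most one, obtained from the gradient of their barrier at the center of the ball in $C$. The algorithm cannot compute this vector, but the analysis can use it, and it controls both the value and the curvature of the barrier. The proof then needs no primal potential, restart point or Dikin ellipsoid, and it uses no result from [1] or [8].

Two other ingredients are borrowed. The rank-one lower bounds on the Hessian and the accompanying determinant estimate come from the linear case [4, 9]. Comparing successive minimizers with one fixed point is familiar from the analysis of follow-the-leader methods [6, 7].

The algorithm is described in §2, where we check that the SGSO algorithm is an instance of it. Two lemmas on barriers are proved in §3, and global convergence follows in §4. Semidefinite and second order cone cuts are discussed in §5. The explicit stopping inequality of [8] is derived there only for sufficiently many stages. We prove it once $8m/7$ cuts have been added, and Appendix A shows that some such restriction is necessary. The bound on the number of cuts needs no such restriction.

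### Notation and standard facts

We write $\|u\|_M^2=\langle u,Mu\rangle$, and $\preceq$ denotes the semidefinite order. As in [8], each cone $K$ is self-dual and has a self-scaled (intrinsically self-conjugate) barrier $f$ with parameter $\vartheta\ge1$. The conjugate $f^*$ differs from $f$ by a constant, so either can serve as the dual barrier. The following properties hold for $s\in\operatorname{int}K$.

**(B1)** *Logarithmic homogeneity.* We have $f(\tau s)=f(s)-\vartheta\ln\tau$ for $\tau>0$. Differentiation gives
$$\langle\nabla f(s),s\rangle=-\vartheta,\qquad \nabla^2f(s)s=-\nabla f(s),\qquad \nabla^2f(\tau s)=\tau^{-2}\nabla^2f(s).$$
By Cauchy-Schwarz, $\nabla f(s)\nabla f(s)^T\preceq\vartheta\nabla^2f(s)$.

**(B2)** *Self-concordance.* The function $f$ is convex and tends to infinity at the boundary of $K$. Its restriction $\psi$ to any line satisfies $|\psi'''|\le2(\psi'')^{3/2}$. This inequality is preserved by sums and affine substitutions.

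**(B3)** *Monotonicity of the Hessian.* We have $\nabla^2f(s+v)\preceq\nabla^2f(s)$ for $v\in K$. See Nesterov and Todd [10] and Güler [5], or [3, Proposition 3.3 and Lemma 4.1] for this formulation.

All three properties pass to cartesian products of cones, with the barriers and their parameters added.

## 2 The cutting surface algorithm

We begin with the initialization, which is that of [8].

**Assumption 1** *The initial region $\Omega_0$, its barrier $F_0$ and its parameter $\vartheta_0$ are given by one of the following:*

- *the box $\|y\|_\infty<r$, with $F_0(y)=-\sum_k\ln(r^2-(y^{(k)})^2)$ and $\vartheta_0=2m$;*
- *the ball $\|y\|<r$, with $F_0(y)=-\ln(r^2-\|y\|^2)$ and $\vartheta_0=2$.*

*The set $C\cap\Omega_0$ contains an open ball $U$ with center $\hat y$ and radius $\varepsilon$.*

Let $R$ be an upper bound for $\|y\|$ on $\Omega_0$, so that $\varepsilon\le r\le R$. Define

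$$\kappa:=R/\varepsilon\ge1,\qquad D:=-F_0(0)-\vartheta_0\ln\varepsilon=\vartheta_0\ln(r/\varepsilon)\ge0 .$$

In both cases $F_0$ is minimized at $0$. Direct differentiation, and the fact that $\hat y$ is at distance at least $\varepsilon$ from the boundary, give

$$\nabla^2F_0\succeq \frac{2}{R^2}I\quad\text{on }\Omega_0,\qquad F_0(\hat y)-F_0(0)\le D. \tag{1}$$

At stage $j\ge1$ the algorithm has a barrier $F_{j-1}$ with domain $\Omega_{j-1}$, and it selects a point $y_j\in\Omega_{j-1}$. It stops if $y_j\in C$. Otherwise it adds cuts $A_{ji}^*(y_j-y)\in K_{ji}$ with barriers $f_{ji}$, for $i=1,\dots,p_j$, and sets

$$\phi_j(y):=\sum_{i=1}^{p_j}f_{ji}\big(A_{ji}^*(y_j-y)\big),\qquad F_j:=F_{j-1}+\phi_j .$$

Here $1\le p_j\le P$, and each $f_{ji}$ has parameter at most $\Theta$. Let $\vartheta_j$ be the sum of these $p_j$ parameters, so $p_j\le\vartheta_j\le P\Theta$. We need one property of the trial points and one of the cuts.

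**Assumption 2** *At each stage $j$:*

*(a) The Newton decrement of $F_{j-1}$ at $y_j$ is at most one. That is, $|\langle\nabla F_{j-1}(y_j),h\rangle|\le\|h\|_{\nabla^2F_{j-1}(y_j)}$ for all $h$.*

*(b) Each added cut holds on $C$ and has a strictly feasible point in $\mathbb R^m$.*

The strict feasibility in (b) says only that the barrier of the cut is finite somewhere. Any point of $U$ is a proper convex combination of a strictly feasible point and a point of $U$, so every cut holds strictly on $U$. Thus $U\subseteq\Omega_j$. Since $\Omega_j$ is bounded, $F_j$ has a minimizer $z_j$, the exact analytic center.

We now recall enough of [8] to check Assumption 2 for the SGSO algorithm. Write the current relaxation as $s=c-A^*y\in K$, with barrier $f$ of parameter $\vartheta$. The slack space carries the local inner product at a fixed $e\in\operatorname{int}K$, so $\nabla^2f(e)=I$ and $\|e\|^2=\vartheta$. Put $G_x:=\nabla^2f(x)^{1/2}$. The trial point $\bar y$ is a *$\theta$-analytic center* with $\theta<1$. This means that, for its slack $s$, there is an $x\in\operatorname{int}K$ with

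$$Ax=0,\qquad \|I-G_x^{-1}G_s^{-1}\|\le\theta/\sqrt{\vartheta}. \tag{2}$$

The cuts returned by the oracle are assumed in [8] to satisfy $A_ie_i\ne0$, where $e_i\in\operatorname{int}K_i$ is fixed. SGSO applies finitely many updates of the form

$$A_i\leftarrow\beta A_i+\lambda A_ke_ke_i^T,\qquad\beta>0,\ \lambda\ge0. \tag{3}$$

Apart from a rescaling, its last step for cut $i$ tests whether
$$A_i^*\Gamma A_ie_i-\nu\|A_ie_i\|_\Gamma^2\,e_i\in K_i,$$
where $\Gamma\succ0$ and $0<\nu<1$. If the test fails, it applies (3) with $k=i$ and $\lambda=\nu$.

**Lemma 1** *Under Assumption 1, the SGSO algorithm satisfies Assumption 2.*

**Proof:** (a) We have $G_xx=e$ for every $x\in\operatorname{int}K$. Indeed, the scaling point $w$ of $x$ and $e$ satisfies $\nabla^2f(w)x=e$ and $\nabla^2f(x)=\nabla^2f(w)\nabla^2f^*(e)\nabla^2f(w)$ [10, Theorem 3.2 and (3.2)], so $\nabla^2f(w)=G_x$. Hence, by (B1) and (2), the vector
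$$G_s^{-1}(x+\nabla f(s))=(G_s^{-1}G_x^{-1}-I)e$$
has norm at most $\theta$. Since $Ax=0$, we get
$$|\langle\nabla f(s),A^*h\rangle|=|\langle x+\nabla f(s),A^*h\rangle|\le\theta\|G_sA^*h\|,$$
which gives (a).

(b) Update (3) replaces the slack $s_i(y)=A_i^*(\bar y-y)$ by $\beta s_i(y)+\lambda\langle e_k,s_k(y)\rangle e_i$. By self-duality, the cuts remain valid on $C$. Initially the affine function $\langle e_i,s_i(\cdot)\rangle$ is nonconstant and is nonnegative on $U$, so it is positive at $\hat y$. The updates preserve this positivity, and so $A_ie_i\neq0$ throughout. If the last test succeeds, then $\bar y-\Gamma A_ie_i$ is strictly feasible for cut $i$. If it fails, the last update makes $\hat y$ strictly feasible. □

SGSO plays no further part in the argument.

## 3 Barrier function preliminaries

The first lemma shows that the cuts of stage $j$ behave like $\vartheta_j$ copies of a single linear cut. Assumptions 1 and 2 are in force throughout this section.

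**Lemma 2** *Let $a_j:=-(\varepsilon/\vartheta_j)\nabla\phi_j(\hat y)$. Then $\|a_j\|\le1$, and for every $y\in\Omega_j$,*

$$\langle a_j,y-y_j\rangle\ \ge\ \varepsilon\exp\Big(\frac{\phi_j(\hat y)-\phi_j(y)}{\vartheta_j}\Big), \tag{4}$$

$$\nabla^2\phi_j(y)\ \succeq\ \frac{\vartheta_j}{4R^2}\,a_ja_j^T. \tag{5}$$

**Proof:** Move the origin to $y_j$ and drop the index $j$. The slacks are now linear in $y$, so $\phi$ satisfies (B1). In particular, $\langle a,\hat y\rangle=\varepsilon$.

Let $\tau:=\exp((\phi(y)-\phi(\hat y))/\vartheta)$, so that $\phi(\tau y)=\phi(\hat y)$. Convexity gives $\langle\nabla\phi(\hat y),\tau y-\hat y\rangle\le0$. This says $\langle a,\tau y\rangle\ge\varepsilon$, which is (4).

By (4), $\langle a,\cdot\rangle$ is positive on $U$. Its infimum there is $\varepsilon-\varepsilon\|a\|$, so $\|a\|\le1$.

Finally, let $\gamma:=\varepsilon/(2R)$. Since $\|y\|<2R$, the point $\hat y-\gamma y$ lies in $U$, so its slacks lie in their cones. Applying (B3) to the slacks of $\hat y=\gamma y+(\hat y-\gamma y)$, and using (B1), we obtain

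$$\nabla^2\phi(y)=\gamma^2\nabla^2\phi(\gamma y)\succeq\gamma^2\nabla^2\phi(\hat y)\succeq\frac{\gamma^2}{\vartheta}\nabla\phi(\hat y)\nabla\phi(\hat y)^T=\frac{\vartheta}{4R^2}aa^T .\qquad\square$$

The second lemma is needed only because the centers are approximate.

**Lemma 3** *If $\nabla^2F_{j-1}\succeq B\succ0$ throughout $\Omega_{j-1}$, then $\|z_{j-1}-y_j\|_B\le2$.*

**Proof:** Let $\delta:=\|z_{j-1}-y_j\|_B$. We may suppose $\delta>1$. For $0\le\tau\le\delta$, put
$$\psi(\tau):=F_{j-1}\big(y_j+\tau(z_{j-1}-y_j)/\delta\big),\qquad \rho:=\sqrt{\psi''(0)}.$$
Then $\psi''\ge1$ and $\psi'(\delta)=0$, while $\psi'(0)\ge-\rho$ by Assumption 2(a). By (B2), $(\psi'')^{-1/2}$ is 1-Lipschitz, so $\psi''(\tau)\ge(\tau+1/\rho)^{-2}$. Therefore

$$0=\psi'(\delta)\ge-\rho+\int_0^1\frac{d\tau}{(\tau+1/\rho)^2}+(\delta-1)=\delta-1-\frac{\rho}{1+\rho}\ge\delta-2.\qquad\square$$

## 4 Global convergence

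Suppose cuts have been added at stages $1,\dots,t$, where $t\ge1$. Let

$$N:=\sum_{j=1}^tp_j,\qquad T:=\sum_{j=1}^t\vartheta_j$$

be the number of cuts and their total barrier parameter. Note that $N\le T$. The following inequality is the core of the convergence proof.

**Theorem 1** *Under Assumptions 1 and 2,*

$$T\ \le\ 21\,mP\Theta\kappa^2\,e^{2D/T}\ln\Big(1+\frac{T}{8m}\Big). \tag{6}$$

**Proof:** With $a_j$ as in Lemma 2, define

$$B_0:=\frac{2}{R^2}I,\qquad B_j:=B_{j-1}+\frac{\vartheta_j}{4R^2}a_ja_j^T,\qquad x_j:=\frac{\vartheta_j}{4R^2}\|a_j\|^2_{B_{j-1}^{-1}} .$$

Then $\det B_j=(1+x_j)\det B_{j-1}$. Since $\|a_j\|\le1$, the trace of $B_0^{-1}B_t$ is at most $m+T/8$. The arithmetic-geometric mean inequality for its eigenvalues gives

$$\sum_{j=1}^t\ln(1+x_j)\le m\ln\Big(1+\frac T{8m}\Big). \tag{7}$$

To bound $x_j$ from below, let $\Delta_j:=F_j(\hat y)-F_j(z_j)\ge0$ and $d:=\|z_j-z_{j-1}\|_{B_{j-1}}$. By (1) and (5), $\nabla^2F_{j-1}\succeq B_{j-1}$ on all of $\Omega_{j-1}$. Hence $F_{j-1}(z_j)\ge F_{j-1}(z_{j-1})+d^2/2$, or equivalently,

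$$\phi_j(\hat y)-\phi_j(z_j)\ge\Delta_j-\Delta_{j-1}+d^2/2 .$$

Now apply in turn (4) at $z_j$, Cauchy-Schwarz with Lemma 3, and the bound $(d+2)^2\le5(1+d^2)\le5\vartheta_je^{d^2/\vartheta_j}$:

$$\varepsilon^2\,e^{2(\Delta_j-\Delta_{j-1})/\vartheta_j}\,e^{d^2/\vartheta_j}\ \le\ \langle a_j,z_j-y_j\rangle^2\ \le\ \frac{4R^2x_j}{\vartheta_j}(d+2)^2\ \le\ 20R^2x_j\,e^{d^2/\vartheta_j}.$$

The factor involving $d$ cancels. Raise what remains to the power $\vartheta_j/T$ and multiply over $j$. The exponents telescope, and $\Delta_t-\Delta_0\ge-D$ by (1), so

$$\prod_{j=1}^tx_j^{\vartheta_j/T}\ \ge\ \xi:=\frac{e^{-2D/T}}{20\kappa^2}. \tag{8}$$

Finally, combine (7) and (8) by Jensen's inequality for the increasing convex function $u\mapsto\ln(1+e^u)$. Since $\vartheta_j\le P\Theta$ and $\xi\le1/20$,

$$\frac{P\Theta}{T}\,m\ln\Big(1+\frac T{8m}\Big)\ \ge\ \sum_{j=1}^t\frac{\vartheta_j}{T}\ln(1+x_j)\ \ge\ \ln(1+\xi)\ \ge\ \frac{\xi}{1+\xi}\ \ge\ \frac{20}{21}\,\xi .$$

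This is (6). □

It remains to put (6) in the form of [8, Theorem 8]. That theorem uses the constants

$$C_0:=16R^2,\qquad H:=\frac{2C_0\Theta P^3}{\alpha^2\varepsilon^2\omega^2},$$

where the restart steplength $\alpha$ and the SGSO parameter $\omega$ lie in $(0,1)$.

**Theorem 2** *Let Assumption 1 hold. The following statements hold for every algorithm satisfying Assumption 2, and in particular for the SGSO algorithm.*

1. *The algorithm finds a point of $C$, and the cuts it adds satisfy*
$$N\le T\le48\,mP\Theta\,\frac{R^2}{\varepsilon^2}\,\ln\frac{4P\Theta R^2}{\varepsilon^2}.$$
*Thus $N=O^*(mC_0\Theta P/\varepsilon^2)$, where $O^*$ omits logarithmic factors.*

2. *The algorithm never completes a stage at which $N\ge8m/7$ and*
$$T\Big(\ln\Big(Hm\ln\frac Nm\Big)-\ln N\Big)\le2F_0(0)+2\vartheta_0\ln\varepsilon . \tag{9}$$

**Proof:** For part 1, consider any completed stage. We may suppose $T\ge8m\kappa^2$, since otherwise the bound is clear. We have $2D\le4m\ln\kappa\le m\kappa^2$, so $21e^{2D/T}\le21e^{1/8}<24$.

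Put $u:=T/(8m)$ and $b:=3P\Theta\kappa^2$. Then (6) gives $u\le b\ln(1+u)$. Since $\ln(1+u)\le\sqrt u$, we get $u\le b^2$, and hence
$$u\le b\ln(1+b^2)\le2b\ln(1+b)\le 2b\ln(4P\Theta\kappa^2).$$
This is the stated bound. Each unsuccessful stage increases $T$ by at least one, so the algorithm stops at a point of $C$.

For part 2, note that $\ln(1+u)/u$ is decreasing and $N\le T$. So (6) implies
$$N\le21\,mP\Theta\kappa^2e^{2D/T}\ln\Big(1+\frac N{8m}\Big).$$
If $N\ge8m/7$, then $1+N/(8m)\le N/m$. Also $H\ge32P\Theta\kappa^2$. Therefore $N<Hm\ln(N/m)\,e^{2D/T}$. The left side of (9) thus exceeds $-2D$, which is its right side. □

Part 1 implies the bound $O^*(mC_0\Theta P^3/\varepsilon^2)$ of [8]. Part 2 is the stopping inequality of [8], with an explicit threshold in place of the requirement, made there before equation (26), that $t$ be large. If it is not known in advance that the ball $U$ exists, then exceeding the bound in part 1, or reaching a stage as in part 2, certifies that it does not.

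A condition number enters the earlier analyses through an upper bound on $\phi_j(\hat y)$, and SGSO supplies such a bound in [8]. Here that value occurs only in the difference $\phi_j(\hat y)-\phi_j(z_j)$, which (4) controls however the cut is scaled.

## 5 The bound applied to SDP and SOCP

We record what Theorem 2 gives for unmodified cuts under Assumptions 1 and 2.

### 5.1 Semidefinite programming

A cut of order $q$ has barrier $-\ln\det S$, with parameter $q$. Property (B3) is elementary here. The Hessian form is $\operatorname{trace}(S^{-1}VS^{-1}V)$, and $S^{-1}$ decreases as $S$ increases. With one cut of order at most $q$ per stage, the orders of all the added cuts sum to $O^*(mqR^2/\varepsilon^2)$. The condition number of [11] does not appear.

### 5.2 Second order cone programming

The barrier has parameter 2 for a cone of any dimension. With at most $P$ cuts per stage, the algorithm adds $O^*(mPR^2/\varepsilon^2)$ cuts. The condition number of [12] does not appear.

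## 6 Conclusions

Linearizing at the center of the unknown ball reduces each stage of conic cuts to one rank-one update. Strong convexity and a determinant estimate then give the global convergence theorem of Mitchell and Basescu, with $P$ in place of $P^3$.

The same bound holds for unmodified cuts that have strictly feasible points. For the number of cuts, this answers the question raised at the end of [8]. SGSO remains useful for constructing a restart point. The number of Newton steps needed after a restart is the subject of a separate theorem in [8], which we have neither used nor reproved.

## A Appendix: The restriction on the stopping inequality

This appendix is not part of the proof. Inequality (9) is defined only for $N>m$. We show that it is not a valid stopping test at $N=m+1$, even with exact centers and one linear cut per stage. SGSO merely rescales such cuts.

Start from the unit ball, and let $v_1,\dots,v_m$ be an orthonormal basis. Let $\sigma=(1+\sqrt5)/2$, and put

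$$\hat y=\frac{v_1}{\sqrt{3\sigma}},\qquad y_1=0,\qquad y_k=\hat y+\frac{v_k}{\sigma\sqrt3}\quad(2\le k\le m).$$

For $k\ge2$ we have $\|y_k\|^2=1/3$, so $\nabla F_0(y_k)=3y_k$. Set $g_1=0$, and for $1\le k<m$ define

$$u_k=\sigma(3y_{k+1}-g_k),\qquad g_{k+1}=g_k+u_k,\qquad \ell_k(y)=\langle u_k,y-y_k\rangle .$$

The $k$th cut is $\ell_k\ge0$. The vector $g_k$ lies in the span of $v_1,\dots,v_k$, and $\langle g_k,y_k-\hat y\rangle=1/\sigma$ for $k\ge2$. It follows that

$$\ell_k(\hat y)=1,\qquad\ell_k(y_{k+1})=1+1/\sigma=\sigma,\qquad\ell_k(y_l)=1\quad(l>k+1).$$

Hence $\nabla F_k(y_{k+1})=3y_{k+1}-g_k-u_k/\sigma=0$, so the points $y_k$ are the successive exact centers.

From $\|g_{k+1}\|\le(\sigma-1)\|g_k\|+\sqrt3\,\sigma$ we get $\|g_k\|<7.5$ and $\|u_k\|<15$. The ball of radius $1/15$ about $\hat y$ therefore satisfies all $m-1$ cuts, and it lies in the unit ball.

Add three more cuts through successive exact centers, orienting each to retain a ball of half the previous radius. Let $C$ be the closed ball of radius $\varepsilon=1/121$ concentric with the last one. All $m+2$ cuts hold strictly on $C$, so none of the first $m+2$ trial points belongs to $C$.

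At $N=T=m+1$, the left side of (9) is at most $(m+1)\ln(H/(m+1))$. For fixed $\alpha$ and $\omega$, neither $H$ nor the right side depends on $m$. Thus (9) holds for large $m$, although the algorithm continues.

## References

[1] V. L. Basescu and J. E. Mitchell. An analytic center cutting plane approach for conic programming. *Mathematics of Operations Research*, 33(3):529–551, 2008.

[2] S. Boyd, L. Vandenberghe, and J. Skaf. Analytic center cutting-plane method. Notes for EE364b, Stanford University, 2008.

[3] J. Dahl, L. Tunçel, and L. Vandenberghe. New complexity bounds for primal–dual interior-point algorithms in conic optimization. arXiv:2509.10263, 2025, revised June 2026.

[4] J.-L. Goffin, Z.-Q. Luo, and Y. Ye. Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 6:638–652, 1996.

[5] O. Güler. Hyperbolic polynomials and interior point methods for convex programming. *Mathematics of Operations Research*, 22(2):350–377, 1997.

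[6] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[7] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[8] J. E. Mitchell and V. L. Basescu. Selective Gram-Schmidt orthonormalization for conic cutting surface algorithms. Technical report, Mathematical Sciences, Rensselaer Polytechnic Institute, November 2006.

[9] Y. Nesterov. Complexity estimates of some cutting plane methods based on the analytic barrier. *Mathematical Programming*, 69:149–176, 1995.

[10] Y. E. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22(1):1–42, 1997.

[11] M. R. Oskoorouchi and J.-L. Goffin. The analytic center cutting plane method with semidefinite cuts. *SIAM Journal on Optimization*, 13(4):1029–1053, 2003.

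[12] M. R. Oskoorouchi and J.-L. Goffin. An interior point cutting plane method for the convex feasibility problem with second-order cone inequalities. *Mathematics of Operations Research*, 30(1):127–149, 2005.
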